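# Optimal Robustness of Single-Task Peer Prediction against Bounded Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of an incentive mechanism is the largest level of bounded rationality that its incentives withstand. It can be measured by simulation, but a measurement does not tell us how much better another mechanism could do. In this paper, we optimize robustness over all single-task peer prediction mechanisms with $k$ reference agents. When irrational agents use arbitrary unknown strategies, the optimum is $1/2-\Theta(1/k)$ for every Dirichlet prior and any number of signals. When they bad-mouth a binary signal, the optimum for large $k$ is exactly $1-p_-/p_+$ for almost every finite-state prior, where $p_-$ and $p_+$ are the extreme probabilities of a positive signal. We show that exceptional priors exist, and we solve Beta priors exactly for every $k$. In the symmetric benchmark of Hu, Zhang, and Li, output agreement tolerates 26% of bad-mouthing agents. The optimum is 75%, and five references are necessary and sufficient to reach it.

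## Introduction

Peer prediction rewards an agent by comparing its report with those of other agents, called references. Its guarantees usually assume that the references are truthful. Hu, Zhang, and Li (2019) quantify the dependence on this assumption through *robustness*: the largest $\bar\gamma$ such that truthful reporting is a best response at every bounded rationality level $\gamma\le\bar\gamma$. They measure it for five mechanisms facing bad-mouthing agents, who always report 0.

However, these measurements have no yardstick. *How robust can a peer prediction mechanism be?* If $\gamma$ were known, the designer could correct the payments for it. The difficulty is that one payment rule must serve a whole interval of levels, and a good product with many bad-mouthers resembles a poor product with few.

In this paper, we answer the question for two standard families of world models.

Firstly, under any Dirichlet prior, enough references make truthful reporting a strict best response against any minority of irrational agents, whatever strategy they use. The optimal gap to $1/2$ is of order $1/k$ (Propositions 3 and 4). In comparison, no one-reference mechanism exceeds $1/(a+b+2)$ under the prior $Be(a,b)$.

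Secondly, robustness against bad-mouthing never exceeds $1-p_-/p_+$. For almost every finite-state prior, finitely many references reach this ceiling, so neither the prior weights nor the intermediate states affect the optimum. Some exceptional priors stay far below it (Propositions 5–7).

Thirdly, under a Beta prior, the optimum against bad-mouthing is given by a zero of a Jacobi polynomial and equals $1-\Theta(1/k^2)$ (Proposition 8).

## Related Work

Most quantitative studies evaluate given mechanisms. Shnayder, Frongillo, and Parkes (2016) and Hu, Zhang, and Li (2019) do so by simulation. Han et al. (2025) derive exact coalition thresholds for the scoring-rule mechanism of Miller, Resnick, and Zeckhauser (2005). Zhao, Chen, and Zhou (2024) obtain a sufficient bound on the malicious fraction from the incentive margin of pairwise payments. In contrast, we prove matching bounds over all payment rules, including those that are nonlinear in the reference reports.

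The closest design studies are by Jurca and Faltings (2007; 2009). They compute payments that tolerate belief errors, and use several references and linear programming to resist coalitions. Their coalition model caps the number of liars among the references. Here each reference may be irrational independently, as when references are sampled from a large population. Frongillo and Witkowski (2017) characterize minimal mechanisms by power diagrams and optimize robustness to belief perturbations. The underlying principle, that payments must separate the beliefs of different types, goes back to Crémer and McLean (1988). We determine how far such separation is possible for the beliefs that irrational references generate.

Besides, mechanisms with several tasks can tolerate unknown strategies (Kong 2020) and, with approximate incentives, adversarial agents (Schoenebeck, Yu, and Zhang 2021). We use one task and require exact incentives. Our analytic tools are classical: the Dirichlet average identity (Carlson 1977; Cifarelli and Regazzini 1990), growth theorems for entire functions (Levin 1996), and Gaussian quadrature with its extremal polynomials (Szegő 1975).

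## Robustness Optimization Framework

### Agent-Mechanism Model

The world draws a distribution $p$ on the signals $\{0,\dots,m-1\}$ from a known prior, where $m\ge2$. Given $p$, agents receive independent signals with distribution $p$. An agent's payment depends on its own report and on the reports of $k\ge1$ references.

Each reference is independently irrational with probability $\gamma$ and truthful otherwise. An irrational agent with signal $j$ reports $r$ with probability $T_{rj}$. Given $p$, the reference reports are therefore independent with distribution

$$x=Sp,\qquad S=(1-\gamma)I+\gamma T .$$

For *arbitrary* irrational agents, the mechanism must work for every stochastic matrix $T$. This includes populations that mix several behaviors. For *bad-mouthing* agents, $m=2$ and $T$ always outputs 0.

Let $\phi_r(x)$ be the expected payment for report $r$. It is a polynomial of degree at most $k$. Conversely, every such polynomial can be implemented, because a monomial of degree $n\le k$ is the probability that the first $n$ references give prescribed reports. Adding a constant makes all payments nonnegative.

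### Robustness Formulation

Following Hu, Zhang, and Li (2019), the robustness of a mechanism is

$$R=\sup\{\bar\gamma\in[0,1] : \mathbb E[\phi_\theta(Sp)-\phi_r(Sp)\mid\theta]>0\ \text{ for all }\gamma\le\bar\gamma,\ T,\ r\ne\theta\},$$

where $\theta$ is the agent's signal and $\sup\emptyset=0$. We use a strict inequality to exclude constant payments. Let $R_k^{\rm any}$ and $R_k^{\rm bad}$ be the suprema of $R$ over all mechanisms in the two models. Both are nondecreasing in $k$.

For binary signals, $p$ and $x$ denote the probabilities of 1. We assume that $p$ is nonconstant and lies in $(0,1)$ almost surely. Put $\phi=\phi_1-\phi_0$ and $c=1-\gamma$. Under bad-mouthing, the incentive conditions become $F_1(c)>0>F_0(c)$, where

$$F_1(c)=\mathbb E[p\,\phi(cp)],\qquad F_0(c)=\mathbb E[(1-p)\,\phi(cp)].\tag{1}$$

In this model, the weak inequality of the original formulation gives the same optimum once $\phi=0$ is excluded.

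**Proposition 1.** For $0<q<1$, we have $R_k^{\rm bad}\ge1-q$ if and only if some nonzero $\phi$ of degree at most $k$ satisfies $F_1\ge0\ge F_0$ on $[q,1]$.

*Proof.* Suppose $R_k^{\rm bad}\ge1-q$. Take polynomials satisfying the strict conditions on intervals $[q_n,1]$ with $q_n\downarrow q$. Normalize their coefficient vectors and pass to a convergent subsequence. The limit is the required $\phi$.

Conversely, given such a $\phi$, both $F_0$ and $F_1$ are nonzero polynomials, since Equation 1 multiplies each coefficient by a positive number. For $q<\rho<1$, replace $\phi(x)$ by $\int_\rho^1\phi(tx)\,dt$. This replaces $F_\theta(c)$ by $\int_\rho^1F_\theta(tc)\,dt$, which has the required strict sign on $[q/\rho,1]$. Let $\rho\uparrow1$. ∎

### Phase Mechanism

We now construct a mechanism for the prior $\mathrm{Dir}(\alpha)$. Put $B=1+\sum_j\alpha_j$. After signal $\theta$, the posterior is $\mathrm{Dir}(\beta)$, where $\beta$ adds one to $\alpha_\theta$. For any positive $\beta$ with sum $B$ and any complex $z_j$ with positive real parts, the Dirichlet average identity states that

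$$\mathbb E_{p\sim\mathrm{Dir}(\beta)}\Big(\sum_jz_jp_j\Big)^{-B}=\prod_jz_j^{-\beta_j},\tag{2}$$

with principal powers. To verify it, take an independent $Y\sim\mathrm{Gamma}(B)$. The variables $Yp_j$ are independent $\mathrm{Gamma}(\beta_j)$ variables, and both sides equal $\mathbb E\exp(-Y\sum_j(z_j-1)p_j)$.

The idea is to arrange that $z_r$ has argument near $-\pi/2$ and every other $z_j$ has argument near $\pi/2$. The phase of the product then barely depends on $T$. It changes by about $\pi$ according to whether the agent's signal is $r$.

To use few references, we first remove the high frequencies of $(1-iy)^{-B}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$, and define

$$g(y)=\frac1{\Gamma(B)}\int_0^K(1-\chi(t-K))\,t^{B-1}e^{-t}e^{ity}\,dt.\tag{3}$$

**Proposition 2.** There is a $K>0$, depending only on $B$, with the following property. For every positive $\beta$ with sum $B$ and every real vector $y$,

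$$\Big|\mathbb E_{p\sim\mathrm{Dir}(\beta)}\,g\Big(\sum_jy_jp_j\Big)-\Pi\Big|\le\frac{|\Pi|}4,\qquad\text{where }\Pi=\prod_j(1-iy_j)^{-\beta_j}.$$

*Proof.* The function $\chi(t)e^{-t/2}$ is Schwartz, so it equals $\int\eta(w)e^{itw}dw$ for a rapidly decreasing $\eta$. Using $z^{-B}=\Gamma(B)^{-1}\int_0^\infty t^{B-1}e^{-zt}dt$, we obtain, for real $s$,

$$(1-is)^{-B}-g(s)=e^{-K/2}\int\eta(w)e^{-iKw}\big(\tfrac12-i(s+w)\big)^{-B}dw .$$

Substitute $s=\sum_jy_jp_j$, take expectations, and apply Equation 2 to both powers. Since

$$|1-iy_j|\le(2+2|w|)\,\big|\tfrac12-i(y_j+w)\big|,$$

the error is at most $e^{-K/2}|\Pi|\int|\eta(w)|(2+2|w|)^Bdw$. The integral is finite and independent of $K$, so a large $K$ suffices. ∎

**Algorithm 1: Phase Mechanism**

**Input:** The parameters $\alpha$ and $\epsilon\in(0,1]$

1. Set $L=B/\epsilon$ and $k=\lceil(e^2K+B+2)L\rceil$.
2. Let $g_k$ be the degree-$k$ Taylor polynomial of $g$ at 0. For each report $r$, expand
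$$\phi_r(x)=\operatorname{Re}\big[e^{-i\pi(\alpha_r+1-B/2)}g_k(L(2x_r-1))\big]=\sum_{n=0}^kd_{rn}x_r^n .$$
3. If the agent reports $r$ and $N$ references agree, pay $\sum_nd_{rn}\binom Nn/\binom kn$.

Since $\mathbb E\binom Nn=\binom knx_r^n$, the expected payment is $\phi_r(x)$.

## Theoretical Analysis

### Arbitrary Irrational Agents

We first establish the guarantee of Algorithm 1.

**Proposition 3.** Under the prior $\mathrm{Dir}(\alpha)$, for every $\gamma\le(1-\epsilon)/2$ and every $T$, Algorithm 1 gives the truthful report a positive expected payment and every other report a negative one. Hence $R_k^{\rm any}\ge1/2-C/k$, where $C$ depends only on $\sum_j\alpha_j$.

*Proof.* Fix a signal $\theta$, its posterior parameters $\beta$, and a report $r$. Put $y_j=L(2S_{rj}-1)$, so that $\sum_jy_jp_j=L(2x_r-1)$. The bound on $\gamma$ gives $y_r\in[B,L]$ and $y_j\in[-L,-B]$ for $j\ne r$. As $|\pi/2-\arctan z|\le1/z$ for $z>0$, the phase of $\Pi$ is

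$$\sum_j\beta_j\arctan y_j=\pi(\beta_r-B/2)+\Delta,\qquad|\Delta|\le1 .$$

Therefore $e^{-i\pi(\alpha_r+1-B/2)}\Pi=\sigma|\Pi|e^{i\Delta}$, where $\sigma=1$ if $r=\theta$ and $\sigma=-1$ otherwise. Since $\cos1>1/2$, Proposition 2 yields

$$\sigma\operatorname{Re}\big[e^{-i\pi(\alpha_r+1-B/2)}\,\mathbb E\,g(L(2x_r-1))\big]\ge\frac{|\Pi|}4\ge\frac{(2L)^{-B}}4 .$$

The weight in Equation 3 is nonnegative and has mass at most one. Thus, on $[-L,L]$,

$$|g-g_k|\le\frac{(KL)^{k+1}}{(k+1)!}\le e^{-(k+1)}<\frac{(2L)^{-B}}4 .$$

Replacing $g$ by $g_k$ therefore preserves the sign. The last claim follows with $C=B(e^2K+B+2)/2$. ∎

Then, we show that no mechanism approaches $1/2$ at a faster rate.

**Proposition 4.** For every Dirichlet prior there is a $C'>0$ such that $R_k^{\rm any}\le1/2-C'/k$ for all $k$.

*Proof.* Suppose the incentive conditions hold at $\gamma=(1-\epsilon)/2$, where $0<\epsilon\le1/2$. It suffices to bound $k\epsilon$ below by a positive constant.

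*Reduction to two signals.* Label the signals so that $a=\alpha_1\le b=\alpha_0$, and let irrational agents confuse only signals 0 and 1. The ratio $X=p_1/(p_0+p_1)$ is independent of $(p_0+p_1,p_2,\dots,p_{m-1})$. The latter vector has the same posterior after either signal, so we can average it out.

The expected gain from reporting 1 instead of 0 then has the form $\mathbb E\,\varphi(u+(v-u)X)$, where $\deg\varphi\le k$, $u=2S_{10}-1$ and $v=2S_{11}-1$. Call this polynomial $G(u,v)$ when $X\sim Be(a,b+1)$ and $H(u,v)$ when $X\sim Be(a+1,b)$. The incentive conditions give

$$G(u,v)<0<H(u,v)\qquad\text{for }u\in[-1,-\epsilon],\ v\in[\epsilon,1].\tag{4}$$

*Identities.* With $(\cdot)_n$ denoting the rising factorial, Taylor expansion gives

$$G=\sum_n\frac{(a)_n\,\varphi^{(n)}(u)}{(a+b+1)_n\,n!}(v-u)^n,\qquad H=\sum_n\frac{(b)_n\,\varphi^{(n)}(v)}{(a+b+1)_n\,n!}(u-v)^n .$$

Replacing $(a)_n$ by $(a+1)_n$ in the first series gives $H$. Replacing $(b)_n$ by $(b+1)_n$ in the second gives $G$. Hence

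$$(v-u)\,\partial_vG=a(H-G),\qquad(v-u)\,\partial_uH=b(H-G).\tag{5}$$

Let $Z\sim Be(a,b-a)$, with $Z=1$ if $a=b$. Since $\mathbb EZ^n=(a)_n/(b)_n$,

$$G(u,v)=\mathbb E\,H(u+Z(v-u),\,u).\tag{6}$$

For $X\sim Be(a,b+1)$ we have $\mathbb E[(1-X)X^n]=\frac{b+1}{a+n}\mathbb EX^{n+1}$. Expanding $\varphi'$ about $u$ therefore gives

$$\partial_uG(u,v)=(b+1)\int_0^1t^{a-1}(\partial_vG)(u,\,u+t(v-u))\,dt.\tag{7}$$

*Derivative bounds.* Let $\mathcal N>0$ be the maximum of $|G|$ on the rectangle $|u|\le\epsilon$, $|v|\le1$. All implied constants below depend only on $a$ and $b$. Bernstein's inequality for polynomials gives $|\partial_vG|\le k\mathcal N/\sqrt{1-v^2}$ on this rectangle. In Equation 7, the point $w=u+t(v-u)$ satisfies $1-w^2\ge(1-t)/2$. Since $t^{a-1}(1-t)^{-1/2}$ is integrable, $\partial_uG=O(k\mathcal N)$ throughout the rectangle.

*Bounding $\mathcal N$.* Put $\delta=k\epsilon\mathcal N$. On the square $[-\epsilon,\epsilon]^2$, Equation 5 gives $H-G=O(\delta)$, and the derivative bounds show that $G$ varies by $O(\delta)$. At the corner $(-\epsilon,\epsilon)$, the two functions have opposite signs. Hence both are $O(\delta)$ on the square.

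By Equations 4 and 5, $G(-\epsilon,v)$ is negative and increasing for $v\in[\epsilon,1]$. It is therefore $O(\delta)$ on that interval. Likewise, $H(u,\epsilon)$ is positive and increasing for $u\in[-1,-\epsilon]$, so it is $O(\delta)$ for all $u\in[-1,\epsilon]$. Equation 6 then gives $G(\epsilon,v)=O(\delta)$ for $v\in[-1,\epsilon]$.

For every $v$, we have now bounded $G$ at one end of the segment $|u|\le\epsilon$. The bound on $\partial_uG$ extends this to the whole rectangle. Thus $\mathcal N=O(k\epsilon\mathcal N)$, which bounds $k\epsilon$ below. ∎

### Bad-Mouthing Agents

We now take binary signals. Let $p_-$ and $p_+$ be the endpoints of the support of $p$, and put $W=p_+-p_-$. One symmetry argument gives a ceiling in both models.

**Proposition 5.** For every prior and every $k$,

$$R_k^{\rm bad}\le1-\frac{p_-}{p_+},\qquad R_k^{\rm any}\le\frac W{1+W}.$$

For two-state priors, $R_k^{\rm any}\to W/(1+W)$ as $k\to\infty$.

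*Proof.* Let $p'$ be an independent copy of $p$. For the first bound, use the level $\gamma=1-p'/p_+$, which gives $x=pp'/p_+$. For the second, use $\gamma=W/(1+W)$ and let irrational agents report 1 with probability $(p'-p_-)/W$. This gives $x=(p+p'-p_-)/(1+W)$.

If robustness exceeded the respective bound, the incentive conditions would hold for every value of $p'$. Weighting them by $1-p'$ and $p'$ would give

$$\mathbb E[(1-p')\,p\,\phi(x)]>0>\mathbb E[p'(1-p)\,\phi(x)].$$

The two expectations are equal because $x$ is symmetric in $p$ and $p'$, a contradiction.

Now let there be two states, with weights $\pi_\pm$, and let $\bar\gamma<W/(1+W)$. At levels up to $\bar\gamma$, the states place $x$ in the disjoint intervals $[0,(1-\bar\gamma)p_-+\bar\gamma]$ and $[(1-\bar\gamma)p_+,1]$. A function $\phi$ equal to $-1/\pi_-$ on the first and $1/\pi_+$ on the second has $\mathbb E[p\phi]=W=-\mathbb E[(1-p)\phi]$. A close polynomial approximation preserves these signs. ∎

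The first ceiling is almost always reached with finitely many references.

**Proposition 6.** Let $p$ take values $0<p_1<\dots<p_n<1$ with positive weights $\pi_h$. Suppose that

$$\sum_h\pi_hp_h^s\quad\text{and}\quad\sum_h\pi_hp_h^{s+1}\quad\text{have no common zero }s\in\mathbb C.\tag{8}$$

Then $R_k^{\rm bad}=1-p_1/p_n$ for all sufficiently large $k$. Condition 8 always holds when $n=2$. For any fixed states, it holds for Lebesgue-almost every weight vector.

*Proof.* Put $c_h=p_h/p_n$, $q=c_1$, $w_{1h}=\pi_hp_h$ and $w_{0h}=\pi_h(1-p_h)$. With $\psi(x)=\phi(p_nx)$, we have $F_\theta(c)=\sum_hw_{\theta h}\psi(cc_h)$. By Condition 8, the two functions $M_\theta(s)=\sum_hw_{\theta h}c_h^s$ have no common zero.

Let $\mathcal V\subset C^2[q,1]^2$ be the space of pairs $(F_1,F_0)$ arising from polynomials. With $D=c\,\frac d{dc}$, define

$$\ell_j(f_1,f_0)=\sum_h\big[w_{0h}D^jf_1(c_h)-w_{1h}D^jf_0(c_h)\big],\qquad j=0,1,2 .$$

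*Firstly, the closure of $\mathcal V$ contains every pair annihilated by $\ell_0,\ell_1,\ell_2$.* By the Hahn–Banach theorem, it suffices to show that each continuous linear functional $\Lambda$ vanishing on $\mathcal V$ is a combination of the $\ell_j$.

Extend $\Lambda$ to complex functions and put $A_1(s)=\Lambda(c^s,0)$ and $A_0(s)=-\Lambda(0,c^s)$. These are entire functions satisfying

$$|A_\theta(s)|=O\big((1+|s|)^2\max\{1,q^{\operatorname{Re}s}\}\big).$$

Polynomials are dense in $C^2[q^2,1]$, so $\Lambda$ also vanishes on the pair arising from $\psi(x)=x^s$. This says $A_1M_1=A_0M_0$. As $M_0$ and $M_1$ have no common zero, $E=A_1/M_0=A_0/M_1$ is entire.

Outside some vertical strip, the first or last term of $M_0$ dominates, so $|M_0(s)|$ is at least a constant times $\max\{1,q^{\operatorname{Re}s}\}$. Thus $E(s)=O((1+|s|)^2)$ there. By Lindelöf's theorem, an entire quotient of functions of exponential type has exponential type (Levin 1996). The Phragmén–Lindelöf principle therefore extends the quadratic bound to the strip. By Liouville's theorem, $E(s)=e_0+e_1s+e_2s^2$.

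It follows that $\Lambda$ and $\sum_je_j\ell_j$ agree on all pairs $(c^s,0)$ and $(0,c^s)$. These pairs span a dense subspace, so the functionals are equal.

*Secondly, we choose target margins.* Take $f\in C^2[q,1]$ that vanishes at every $c_h$, is positive elsewhere, and satisfies

$$Df(c_1)=\frac1{\pi_1},\qquad Df(c_n)=-\frac1{\pi_n},\qquad Df(c_h)=0\quad(1<h<n),$$

$$D^2f(c_h)=1\quad(h<n),\qquad D^2f(c_n)=-\frac{1-\pi_n}{\pi_n}.$$

Such an $f$ exists, since these data make it positive on the relevant sides of each zero. We have $\ell_j(f,-f)=\sum_h\pi_hD^jf(c_h)=0$, so some sequence $v_t\in\mathcal V$ converges to $(f,-f)$.

*Lastly, we make the zeros exact.* Let the linear map $J$ record, for both components, the values at all $c_h$ and the first derivatives at the interior $c_h$. Choose a linear right inverse $J^+:J(\mathcal V)\to\mathcal V$. It is continuous because its domain has finite dimension. Since $Jv_t\to0$, the pairs $v_t-J^+Jv_t$ lie in $\mathcal V\cap\ker J$ and still converge to $(f,-f)$.

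For large $t$, these pairs satisfy $F_1\ge0\ge F_0$. This follows from the first derivatives near the endpoints, from the second derivatives near the interior zeros, and from uniform convergence elsewhere. Propositions 1 and 5 now give the claimed value.

*Condition 8.* A common zero must satisfy $\sum_{h<n}\pi_h(p_n-p_h)p_h^s=0$, which is impossible for $n=2$. In general, regard the weights as unnormalized and fix $\pi_1,\dots,\pi_{n-1}$. This equation has at most countably many solutions $s$, and each allows at most one value of $\pi_n$. The exceptional weights form a $\sigma$-compact cone, which is null by Fubini's theorem. Its section in the simplex is therefore null too. ∎

The words "almost every" cannot be removed, and the loss on exceptional priors can be nearly total.

**Proposition 7.** For any $\rho,p_+\in(0,1)$ and integer $N\ge2$, some prior with support $\{p_+,p_+\rho,\dots,p_+\rho^N\}$ has $R_k^{\rm bad}\le1-\rho$ for every $k$, although its ceiling is $1-\rho^N$.

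*Proof.* Let $p=p_+\rho^{Z_0+\dots+Z_{N-1}}$, where the $Z_j$ are independent Bernoulli variables with odds $\rho^j$. Then $\mathbb Ep^s=p_+^s\prod_j(1+\rho^{s+j})/(1+\rho^j)$. Telescoping gives

$$(1+\rho^s)\,\mathbb Ep^{s+1}=p_+(1+\rho^{s+N})\,\mathbb Ep^s .$$

Consequently, for each monomial $\phi$, and hence for each polynomial,

$$(1-p_+)F_1(1)+(1-p_+\rho^N)F_1(\rho)=p_+F_0(1)+p_+\rho^NF_0(\rho).$$

The incentive conditions thus cannot hold at both $c=1$ and $c=\rho$. ∎

For example, the states $0.2,0.4,0.8$ allow robustness $3/4$ for almost all weights. With weights $1/6,1/2,1/3$, they allow at most $1/2$.

For Beta priors, we can determine the optimum for each number of references.

**Proposition 8.** Let $p\sim Be(a,b)$, and write $k=2n-1+\nu$ with $\nu\in\{0,1\}$. Let $P$ be the degree-$n$ orthogonal polynomial for the weight $t^{a-1}(1-t)^\nu$ on $[0,1]$, and let $\xi$ be its smallest zero. Then

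$$R_k^{\rm bad}=1-\xi=1-\frac{j_{a-1}^2+o(1)}{k^2},$$

where $j_{a-1}$ is the first positive zero of the Bessel function $J_{a-1}$. In particular, the optimum does not depend on $b$.

*Proof.* As $\phi$ varies, $F_1$ ranges over all polynomials of degree at most $k$. Since $\mathbb E[p^j(1-p)]=\frac b{a+j}\mathbb Ep^{j+1}$,

$$c^aF_0(c)=b\int_0^ct^{a-1}F_1(t)\,dt.\tag{9}$$

Choose $F_1(t)=(1-t)^\nu P(t)^2/(t-\xi)$. It has degree $k$ and is nonnegative on $[\xi,1]$. Orthogonality gives $F_0(1)=0$, and Equation 9 then gives $F_0\le0$ on $[\xi,1]$. By Proposition 1, $R_k^{\rm bad}\ge1-\xi$.

Conversely, use Gauss quadrature for the weight $t^{a-1}$ if $\nu=0$, and Gauss–Radau quadrature with a node at 1 if $\nu=1$. The rule is exact to degree $k$, has positive weights, and has all its nodes in $[\xi,1]$. Thus $F_1>0$ on $[\xi,1]$ forces $F_0(1)>0$, which proves the upper bound.

Finally, write $\xi=\sin^2(\vartheta/2)$. The asymptotic formula follows from $n\vartheta\to j_{a-1}$ (Szegő 1975, Theorem 8.1.2). ∎

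## Case Studies

We apply the results to the world model of Hu, Zhang, and Li (2019), in which $p\in\{0.2,0.8\}$. All values below are exact. For every prior in their experiment, Propositions 5 and 6 give the optimum $3/4$ against bad-mouthing agents and $3/8$ against arbitrary agents. We now examine the case of equally likely states.

### One Reference

With one reference, or an average of pairwise payments, a truthful mechanism has $\phi(x)$ equal to a positive multiple of $x-\tau$. Let $\mu_\theta=\mathbb E[p\mid\theta]$. Bad-mouthing requires $\mu_0<\tau<(1-\gamma)\mu_1$, and arbitrary agents require $(1-\gamma)\mu_0+\gamma<\tau<(1-\gamma)\mu_1$. Hence

$$R_1^{\rm bad}=1-\frac{\mu_0}{\mu_1},\qquad R_1^{\rm any}=\frac{\mu_1-\mu_0}{1+\mu_1-\mu_0}.$$

For $Be(a,b)$, the second formula gives the value $1/(a+b+2)$ quoted in the introduction. In the present model, $\mu_0=0.32$ and $\mu_1=0.68$. Output agreement and the symmetric scoring-rule mechanisms have $\tau=1/2$. Table 1 compares them with the optimum.

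Table 1: Robustness with equally likely states

| Mechanism | Bad-mouthing | Arbitrary |
|---|---|---|
| Output agreement, symmetric scoring rules | $9/34\approx0.26$ | $9/34$ |
| Best with one reference | $9/17\approx0.53$ | $9/34$ |
| Best with any number of references | $3/4$, at $k=5$ | $3/8$, as $k\to\infty$ |

### Five References

**Proposition 9.** With equally likely states $0.2$ and $0.8$, $R_k^{\rm bad}=3/4$ if and only if $k\ge5$.

*Proof.* With $\psi(c)=\phi(0.8c)$, we have $10F_1=4\psi(c)+\psi(c/4)$ and $10F_0=\psi(c)+4\psi(c/4)$. By Propositions 1 and 5, we need a nonzero $\psi$ with

$$\psi(c)/4\le-\psi(c/4)\le4\psi(c)\qquad\text{on }[1/4,1].\tag{10}$$

Take $\psi(c)=8(16c-1)(4c-1)(1-c)(9-8c)^2$. After cancelling common factors, Equation 10 reduces to $U\le V\le16U$, where

$$U=(16c-1)(9-8c)^2,\qquad V=(4-c)(9-2c)^2 .$$

Here $V$ decreases, while $U$ increases to $(17/3)^3$ at $c=5/12$ and then decreases. On $[1/4,3/4]$ this gives $99\le U<182<V<271$. On $[3/4,1]$ it gives $15\le U\le99$ and $147\le V<183$. Thus five references suffice.

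Conversely, Equation 10 forces $\psi\ge0$ on $[1/4,1]$ and $\psi\le0$ on $[1/16,1/4]$. Hence $\psi(1/4)=0$. Taking $c=1/4$ and $c=1$ then gives $\psi(1/16)=\psi(1)=0$. If $\deg\psi\le4$, it follows that

$$\psi(c)=(16c-1)(4c-1)(1-c)\,l(c),$$

where $l$ is affine and nonnegative on $[1/16,1]$. At $c=1/2$, Equation 10 requires $l(1/8)\ge2\,l(1/2)$. But $l(1/2)=\frac47l(1/8)+\frac37l(1)$. Together these force $l(1/8)=l(1)=0$, so $\psi=0$. ∎

In this mechanism, when $0,1,\dots,5$ references report 1, the payment for reporting 1 minus the payment for reporting 0 is

$$648,\quad-3042,\quad5633,\quad-2427,\quad678,\quad-152 .$$

Truthful reporting is a best response for all $0\le\gamma\le3/4$, and strictly so in the interior. The averaging in Proposition 1 makes it strict at $\gamma=0$ as well, at an arbitrarily small loss of robustness.

## Conclusions

We have determined how much bounded rationality single-task peer prediction can withstand under standard priors. Dirichlet priors allow $1/2-\Theta(1/k)$ against arbitrary strategies. Against bad-mouthing, almost every finite-state prior allows exactly $1-p_-/p_+$, and Beta priors have an exact solution for each $k$. These values provide a reference point for empirical robustness measurements.

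Our constructions need the prior, assume that irrational agents do not pool their signals, and may have incentive margins that are very small relative to their payments. Proposition 6 also gives no explicit bound on the number of references. The optimum under a payment budget, and the optimum against arbitrary agents for general priors, remain open.
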